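\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Density of states of the defocusing Ablowitz--Ladik lattice\\
by particle insertion in the Circular $\beta$-ensemble}
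\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lax matrix of the periodic defocusing Ablowitz--Ladik lattice under a
Generalized Gibbs ensemble. Grava and Mazzuca proved, for polynomial potentials, that
its mean density of states is $\partial_\beta(\beta\mu^\beta_{HT})$, where
$\mu^\beta_{HT}$ is the equilibrium density of the Circular $\beta$-ensemble at high
temperature. We give a short proof, valid for every continuous potential and every
$\beta>0$. For a trigonometric polynomial potential, the normalized partition function
of $N$ sites equals, up to a factor bounded in $N$, the weight of $N$ particles
inserted in an infinite log-gas, and these particles are independent. The only input
from random matrix theory is the Killip--Nenciu model; transfer operators and large
deviation principles are not used. For the cosine potential we also give a short
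derivation of the formula for $\mu^\beta_{HT}$ in terms of the double confluent Heun
equation.
\end{abstract}

\section{Introduction}

Ablowitz and Ladik \cite{AL} found that the defocusing cubic Schr\"odinger equation
has the integrable discretization
\begin{equation}\label{eq:AL}
i\dot\alpha_j=2\alpha_j-(1-|\alpha_j|^2)(\alpha_{j+1}+\alpha_{j-1}),
\qquad j\in\mathbb{Z}.
\end{equation}
We take $\alpha_{j+N}=\alpha_j$ with $N\geq2$. The flow of this Ablowitz--Ladik (AL)
lattice preserves $\prod_{j=1}^N(1-|\alpha_j|^2)$, and so it acts on $\D^N$, where
$\D$ is the open unit disc.

\paragraph{Integrability.}
The other conserved quantities come from a unitary Lax matrix \cite{Nenciu}. Let the
block
\begin{equation}\label{eq:Xi}
\Xi_j=\begin{pmatrix}\overline\alpha_j&\rho_j\\ \rho_j&-\alpha_j\end{pmatrix},
\qquad \rho_j=\sqrt{1-|\alpha_j|^2},
\end{equation}
act on the coordinates $(j,j+1)$ of $\CC^{2N}$, counted modulo $2N$. The Lax matrix
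is the periodic CMV matrix
\begin{equation}\label{eq:Lax}
\cE=\cE(\alpha_1,\dots,\alpha_N)
=(\Xi_1\oplus\Xi_3\oplus\dots\oplus\Xi_{2N-1})\,
(\Xi_2\oplus\Xi_4\oplus\dots\oplus\Xi_{2N}),
\end{equation}
and its spectrum does not change along \eqref{eq:AL}.

\paragraph{Generalized Gibbs ensemble.}
Let $\T$ be $[-\pi,\pi]$ with its endpoints identified, and let $C(\T)$ be the space
of real continuous functions on $\T$. We regard these also as functions of
$z=e^{i\theta}$. For $\beta>0$ and $V\in C(\T)$, the Generalized Gibbs ensemble is
the probability measure on $\D^N$
\begin{equation}\label{eq:GGE}
\di\bP_{AL}=\frac{1}{Z^{AL}_N(V,\beta)}\,e^{-\Tr V(\cE)}
\prod_{j=1}^N(1-|\alpha_j|^2)^{\beta-1}\di^2\alpha_j ,
\end{equation}
where $\di^2\alpha$ is the area element. The mean density of states is the measure
$\mu^\beta_{AL}$, if there is one, such that
\[
\int_\T f\,\di\mu^\beta_{AL}=\lim_{N\to\infty}\bE_{AL}\Big[\frac{1}{2N}\Tr f(\cE)\Big]
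\qquad\text{for all } f\in C(\T).
\]

Spohn \cite{SpohnToda} computed the corresponding measure for the Toda lattice by a
comparison with a $\beta$-ensemble at high temperature. For the AL lattice the
comparison is with the Killip--Nenciu model \cite{KN} of the Circular
$\beta$-ensemble. It was found independently by Grava and Mazzuca \cite{GM} and by
Spohn \cite{SpohnAL}. The proof in \cite{GM} treats polynomial potentials by transfer
operators, a method that Mazzuca and Memin \cite{MMclt} developed further to obtain
central limit theorems. In \cite{MM}, adapting the work of Guionnet and Memin
\cite{GuM} on the Toda lattice, the same authors proved a large deviation principle
along even $N$ and identified the density of states, in the weak sense, for continuous
potentials. For the Toda lattice there is now also a large deviation approach through
separation of variables \cite{GGKL}.

The arguments of \cite{GM,SpohnAL,MM,MMclt} share one plan. The whole Killip--Nenciu
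matrix is viewed as an AL lattice in which the parameter $\beta$ decreases slowly to
zero, and its free energy is shown to be an average of AL free energies. Justifying
this average is the long step. It takes estimates on products of many different
transfer operators in \cite{GM,MMclt}, and block approximations, couplings and a
comparison of rate functions in \cite{MM}.

The proof below has no such step. We keep $N$ fixed and add $N$ particles to a log-gas
of $n$ particles, with $n\to\infty$. In the matrix model this adds $N$ coefficients,
and in the limit all of them have the same parameter $\beta$.

\section{Statement of the results}

Let $\cP(\T)$ be the set of probability measures on $\T$, with the weak topology. If
$\mu\in\cP(\T)$ has a density $\mu(\theta)$, set
\begin{equation}\label{eq:functional}
\cF^{(V,\beta)}(\mu)=2\int_\T V\di\mu
-\beta\iint_{\T^2}\ln\Big|\sin\frac{\theta-\phi}{2}\Big|\,\mu(\di\theta)\mu(\di\phi)
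+\int_\T\mu(\theta)\ln\big(2\pi\mu(\theta)\big)\di\theta ,
\end{equation}
and set $\cF^{(V,\beta)}(\mu)=+\infty$ otherwise. This functional has a unique
minimizer $\mu^\beta_{HT}(\theta)\di\theta$; see \cite{HL} or Lemma~\ref{lem:gas}
below.

\begin{theorem}[First main theorem]\label{thm:first}
Let $V\in C(\T)$. The map $\beta\mapsto\mu^\beta_{HT}(\cdot)$ is real analytic from
$(0,\infty)$ to $C(\T)$. For every $\beta>0$, the mean density of states of the Lax
matrix \eqref{eq:Lax} under \eqref{eq:GGE} exists, is absolutely continuous, and has
the continuous density
\begin{equation}\label{eq:main}
\mu^\beta_{AL}(\theta)=\partial_\beta\big(\beta\mu^\beta_{HT}(\theta)\big).
\end{equation}
Moreover, for $f\in C(\T)$ and $\delta>0$, the probability that
$\frac1{2N}\Tr f(\cE)$ differs from $\int f\di\mu^\beta_{AL}$ by more than $\delta$
decays exponentially as $N\to\infty$.
\end{theorem}

This contains the first main theorem of \cite{GM}, where $V$ is a cosine polynomial
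and \eqref{eq:main} is asserted almost everywhere. The second main theorem of
\cite{GM} concerns $V(\theta)=\eta\cos\theta$. It involves the matrices
\begin{equation}\label{eq:Mk}
M_k=\begin{pmatrix}1+\frac{\lambda\beta\eta}{k(k+\beta)}&\frac{\eta^2}{k(k+\beta+1)}\\
1&0\end{pmatrix},\qquad R_k=\lim_{s\to\infty}M_kM_{k+1}\cdots M_s ,\qquad k\geq 1,
\end{equation}
and it is contained in the following statement.

\begin{theorem}[Second main theorem]\label{thm:second}
Let $\beta>0$, $\eta\in\R$, $V(\theta)=\eta\cos\theta$ and
$\lambda=\lambda(\eta,\beta)=\int_\T\cos\theta\,\di\mu^\beta_{HT}$.
\begin{itemize}
\item[(a)] The double confluent Heun equation
\begin{equation}\label{eq:Heun}
z^2v''+\big(-\eta+(\beta+1)z+\eta z^2\big)v'+\eta\beta(z+\lambda)v=0
\end{equation}
has exactly one solution that is analytic at $0$ with $v(0)=1$. This solution is
entire, has no zeros in $\overline\D$, is differentiable in $(\eta,\beta)$, and
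\begin{equation}\label{eq:density}
\mu^\beta_{HT}(\theta)=\frac1{2\pi}
+\frac1{\pi\beta}\Re\,\frac{zv'(z)}{v(z)}\Big|_{z=e^{i\theta}} .
\end{equation}
\item[(b)] The parameter $\lambda$ satisfies
\begin{equation}\label{eq:xi}
\lambda(R_1)_{11}+\frac{\eta}{\beta+1}(R_1)_{21}=0 .
\end{equation}
For each $\beta$ there is $\varepsilon>0$ such that $\lambda(\cdot,\beta)$ is the only
continuous solution of \eqref{eq:xi} on $(-\varepsilon,\varepsilon)$ that vanishes at
$\eta=0$.
\end{itemize}
\end{theorem}

\begin{remark}
The following ideas are borrowed. Spohn \cite[Sections 3--4]{SpohnAL} observed,
starting from the average of free energies described above, that the AL free energy is
a Lagrange multiplier of the log-gas, and he differentiated the mean-field equation
much as in Lemma~\ref{lem:derivative}. Computing such a multiplier by inserting
particles is Widom's method \cite{Widom}, and it is close to the cavity scheme of
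\cite{ASS}. It is well known that the corner of a high-temperature matrix model looks
like a homogeneous lattice; see \cite[Section 1.1]{MMclt} and \cite{NTT}. Finite-rank
cuts, as in Lemma~\ref{lem:cut}, are used in \cite{GuM,MM}. Our contribution is the
two-way computation in the proof of Proposition~\ref{prop:insertion}, which gives the
AL partition function directly at finite $N$. We do not reprove the large deviation
principle of \cite{MM} or the central limit theorems of \cite{MMclt}.
\end{remark}

Section~\ref{sec:gas} establishes the facts about the log-gas that we need.
Theorems~\ref{thm:first} and~\ref{thm:second} are proved in Sections~\ref{sec:first}
and~\ref{sec:second}. The appendices contain two elementary matrix estimates, one for
each theorem.

\section{Circular $\beta$-ensemble at high temperature}\label{sec:gas}

Write $\mu_0=\di\theta/2\pi$ and $\av{h}=\int_\T h\,\di\mu_0$. For $s>0$, the
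circular log-gas of $n$ particles is the probability measure
\begin{equation}\label{eq:gas}
\frac{1}{\cZ_n(V,s)}\,\Delta_n^s\prod_{j=1}^ne^{-2V(\theta_j)}\mu_0(\di\theta_j),
\qquad \Delta_n=\prod_{1\leq j<\ell\leq n}|e^{i\theta_j}-e^{i\theta_\ell}|^2 .
\end{equation}
High temperature means $s=\beta/n$. For a fixed number $N$ of particles, dominated
convergence gives
\begin{equation}\label{eq:decouple}
\Delta_N^s\to1\quad\text{in } L^1(\T^N)\quad\text{as } s\to0 .
\end{equation}

For $\alpha_1,\dots,\alpha_{n-1}\in\D$ and $|\alpha_n|=1$, define the $n\times n$
unitary matrix
\[
E(\alpha_1,\dots,\alpha_n)=\diag(\Xi_1,\Xi_3,\dots)\,\diag(\Xi_0,\Xi_2,\dots),
\]
where $\Xi_1,\dots,\Xi_{n-1}$ are as in \eqref{eq:Xi}, and the end blocks $\Xi_0=(1)$
and $\Xi_n=(\overline\alpha_n)$ have size one. For $p>0$ let
$\gamma_p=\frac p\pi(1-|\alpha|^2)^{p-1}\di^2\alpha$, a probability measure on $\D$,
and let $\gamma_0$ be the uniform law on the unit circle.

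\begin{theorem}[Killip and Nenciu \cite{KN}]\label{thm:KN}
Let $s>0$, and let $\alpha_1,\dots,\alpha_n$ be independent with
$\alpha_j\sim\gamma_{s(n-j)}$. Then the eigenvalues of $E(\alpha_1,\dots,\alpha_n)$
have the law \eqref{eq:gas} with $V=0$.
\end{theorem}

In particular, for these coefficients and any $V\in C(\T)$,
\begin{equation}\label{eq:KN}
\bE\big[e^{-2\Tr V(E(\alpha_1,\dots,\alpha_n))}\big]=\frac{\cZ_n(V,s)}{\cZ_n(0,s)} .
\end{equation}

The pair interaction of the gas is the $L^2$ function
\[
G(\theta)=-\ln|1-e^{i\theta}|^2=\sum_{\ell\neq0}\frac{e^{i\ell\theta}}{|\ell|}.
\]
Put $K\sigma=G*\sigma$ for a measure $\sigma$, and $Kh=K(h\mu_0)$ for a function $h$.
Being a convolution with an integrable function, $K$ sends bounded functions to
continuous ones and is compact on $C(\T)$. The Fourier series shows that $K$ is
symmetric and that $\av{hKh}\geq0$. With
$\widehat\sigma_\ell=\int e^{-i\ell\theta}\di\sigma$, every $\sigma\in\cP(\T)$
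satisfies the classical identity
\begin{equation}\label{eq:energy}
\int_\T K\sigma\,\di\sigma=\sum_{\ell\neq0}\frac{|\widehat\sigma_\ell|^2}{|\ell|}
\in[0,\infty].
\end{equation}
(It follows by monotone convergence, since $\ln r-\ln|1-re^{i\theta}|^2$ increases to
$G$ as $r\uparrow1$.)

Fix $V\in C(\T)$ and $\beta>0$. If $\sigma$ is a positive measure of mass at most one,
a particle in the field of $\sigma$ has the Boltzmann weight
\[
w_\sigma=e^{-2V-\beta K\sigma}.
\]
With $C=4^\beta e^{2\|V\|_\infty}$ we have
\begin{equation}\label{eq:bounds}
w_\sigma\leq C,\qquad \av{w_\sigma}\geq\frac1C,\qquad
\av{(w_\sigma-w_{\sigma'})^2}\leq\beta^2C^2
\sum_{\ell\neq0}\frac{|\widehat\sigma_\ell-\widehat\sigma'_\ell|^2}{\ell^2}.
\end{equation}
The first bound holds because $G\geq-\ln4$. The second is Jensen's inequality, as
$\av{K\sigma}=0$. The third follows from the first, the mean value theorem and
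Parseval's identity. It shows that $\sigma\mapsto w_\sigma$ is continuous from the
weak topology to $L^2$.

The next lemma is known \cite{HL}. We include a short proof, in which the mean-field
equation is obtained from conditional expectations, as in Chatterjee's treatment of
spin systems \cite{Chatterjee}.

\begin{lemma}\label{lem:gas}
The mean-field equation
\begin{equation}\label{eq:MF}
\mu=\frac{w_\mu}{\av{w_\mu}}\,\mu_0
\end{equation}
has exactly one solution in $\cP(\T)$. This solution has a continuous positive density
and is the unique minimizer $\mu^\beta_{HT}$ of \eqref{eq:functional}. Under
\eqref{eq:gas} with $s=\beta/n$, the empirical measure
$L_n=\frac1n\sum_{j=1}^n\delta_{\theta_j}$ converges to it in probability.
\end{lemma}

\begin{proof}
Suppose that $\mu$ solves \eqref{eq:MF}. Its density is bounded, so $K\mu$ is
continuous, and then the density is continuous and positive. Let $H$ denote relative
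entropy. If $H(\sigma|\mu_0)=\infty$, then $\cF^{(V,\beta)}(\sigma)=\infty$. Otherwise
\eqref{eq:MF} gives
\[
H(\sigma|\mu_0)=H(\sigma|\mu)-\int_\T(2V+\beta K\mu)\,\di\sigma-\ln\av{w_\mu}.
\]
Insert this in \eqref{eq:functional}, and use \eqref{eq:energy} and
$-\ln|\sin(\theta/2)|=\ln2+G(\theta)/2$. The Fourier series of $K\mu$ converges
absolutely, so we may complete the square and get
\[
\cF^{(V,\beta)}(\sigma)-\cF^{(V,\beta)}(\mu)
=H(\sigma|\mu)+\beta\sum_{\ell\geq1}
\frac{|\widehat\sigma_\ell-\widehat\mu_\ell|^2}{\ell}.
\]
Thus $\mu$ is the unique minimizer, and \eqref{eq:MF} has at most one solution.

Now fix $f\in C(\T)$, and put $a(\sigma)=\av{fw_\sigma}/\av{w_\sigma}$ and
$\sigma_n=\frac1n\sum_{j=3}^n\delta_{\theta_j}$. By \eqref{eq:bounds}, the bounded
function $a$ is continuous, and $a(L_n)-a(\sigma_n)=O(1/n)$ uniformly. Expanding the
square and using exchangeability, we find
\begin{equation}\label{eq:square}
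\bE\Big[\Big(\int_\T f\di L_n-a(L_n)\Big)^2\Big]
=\bE\big[(f(\theta_1)-a(\sigma_n))(f(\theta_2)-a(\sigma_n))\big]+O(1/n).
\end{equation}
Given $\theta_3,\dots,\theta_n$, the pair $(\theta_1,\theta_2)$ has density
proportional to $\Delta_2^{\beta/n}w_{\sigma_n}(\theta_1)w_{\sigma_n}(\theta_2)$.
Without the factor $\Delta_2^{\beta/n}$, the conditional expectation of the product in
\eqref{eq:square} would be zero, by the definition of $a$. By \eqref{eq:decouple} and
the first two bounds in \eqref{eq:bounds}, that factor changes it by $o(1)$, uniformly
in $\theta_3,\dots,\theta_n$. Hence \eqref{eq:square} tends to zero.

Since $\cP(\T)$ is compact, every subsequence of $(L_n)$ has a further subsequence
that converges in law. Any such limit $L$ satisfies $\int f\di L=a(L)$ almost surely.
Letting $f$ run over a countable dense set, we see that $L$ almost surely solves
\eqref{eq:MF}. So a solution exists, and by uniqueness $L_n$ converges to it in
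probability.
\end{proof}

With $\mu=\mu^\beta_{HT}$, define
\begin{equation}\label{eq:qc}
q(\theta)=2\pi\beta\mu^\beta_{HT}(\theta),\qquad
c=c(V,\beta)=\ln\frac{\beta}{\av{w_\mu}} .
\end{equation}
Lemma~\ref{lem:gas} says that $(q,c)$ is the only solution, with $q\in C(\T)$ positive
and $c\in\R$, of
\begin{equation}\label{eq:TBA}
\ln q+Kq+2V-c=0,\qquad \av{q}=\beta .
\end{equation}

\begin{lemma}\label{lem:derivative}
The pair $(q,c)\in C(\T)\times\R$ is a real analytic function of
$(V,\beta)\in C(\T)\times(0,\infty)$. For every $f\in C(\T)$,
\begin{equation}\label{eq:Maxwell}
\partial_t\,c\Big(V+\frac t2f,\beta\Big)\Big|_{t=0}=\av{f\,\partial_\beta q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Ah=h/q+Kh$. The differential of the left-hand sides of \eqref{eq:TBA} with
respect to $(q,c)$ is the operator $(h,b)\mapsto(Ah-b,\av h)$ on $C(\T)\times\R$. On
its kernel we have $\av{h^2/q}\leq\av{hAh}=b\av h=0$, so $h=0$ and $b=0$. It is also a
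compact perturbation of the isomorphism $(h,b)\mapsto(h/q,b)$, and hence it is
invertible. The implicit function theorem and the uniqueness of the solution of
\eqref{eq:TBA} give the analyticity.

Replace $V$ by $V+\frac t2f$ in \eqref{eq:TBA} and differentiate at $t=0$:
\[
A\partial_tq+f=\partial_tc,\quad\av{\partial_tq}=0,\qquad\qquad
A\partial_\beta q=\partial_\beta c,\quad\av{\partial_\beta q}=1 .
\]
Since $A$ is symmetric,
\[
\partial_tc=\av{(A\partial_tq+f)\,\partial_\beta q}
=\partial_\beta c\,\av{\partial_tq}+\av{f\,\partial_\beta q}
=\av{f\,\partial_\beta q}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:first}}\label{sec:first}

For a real trigonometric polynomial $V=\sum_\ell\widehat V_\ell z^\ell$, let
$\|V\|_*=\sum_\ell|\ell|\,|\widehat V_\ell|$. Cutting a CMV matrix changes the trace
of $V$ by a bounded amount. We use this fact in the following form, proved in
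Appendix~\ref{app:cut}.

\begin{lemma}\label{lem:cut}
For $N,n\geq2$, let $E=E(\alpha_1,\dots,\alpha_{N+n})$,
$E'=E(\alpha_{N+1},\dots,\alpha_{N+n})$ and $\cE=\cE(\alpha_1,\dots,\alpha_N)$. Then
every real trigonometric polynomial $V$ satisfies
\[
\big|2\Tr V(E)-\Tr V(\cE)-2\Tr V(E')\big|\leq16\|V\|_* .
\]
\end{lemma}

The next proposition is the link between the lattice and the gas.

\begin{proposition}\label{prop:insertion}
For every real trigonometric polynomial $V$, every $\beta>0$ and every $N\geq2$,
\begin{equation}\label{eq:finiteN}
\big|\ln Z^{AL}_N(V,\beta)+N\big(c(V,\beta)-\ln\pi\big)\big|\leq16\|V\|_* .
\end{equation}
\end{proposition}

\begin{proof}
Fix $N$, put $s=\beta/n$, and let $n\to\infty$. We compute in two ways the ratio
\[
Q_n=\frac{\cZ_{N+n}(V,s)/\cZ_n(V,s)}{\cZ_{N+n}(0,s)/\cZ_n(0,s)} .
\]

\emph{Adding $N$ particles.} Write the variables in $\cZ_{N+n}$ as
$\theta_1,\dots,\theta_n,\phi_1,\dots,\phi_N$, and note that
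$e^{-2V(\phi)}\prod_{j=1}^n|e^{i\phi}-e^{i\theta_j}|^{2s}=w_{L_n}(\phi)$. With the
expectation taken over the $n$-particle gas \eqref{eq:gas},
\[
\frac{\cZ_{N+n}(V,s)}{\cZ_n(V,s)}
=\bE\Big[\int_{\T^N}\Delta_N^s\prod_{j=1}^Nw_{L_n}(\phi_j)\,\mu_0(\di\phi_j)\Big]
=\bE\big[\av{w_{L_n}}^N\big]+o(1),
\]
where we used \eqref{eq:decouple} and $w_{L_n}\leq C$. The function
$\sigma\mapsto\av{w_\sigma}$ is bounded and continuous. By Lemma~\ref{lem:gas} and
\eqref{eq:qc}, the right-hand side therefore tends to $(\beta e^{-c})^N$. When $V=0$
the limit is $1$, because then $w_{\mu_0}=1$ and $\mu_0$ solves \eqref{eq:MF}. Hence
\begin{equation}\label{eq:way1}
Q_n\to\big(\beta e^{-c(V,\beta)}\big)^N .
\end{equation}

\emph{Adding $N$ coefficients.} Let $\alpha_1,\dots,\alpha_{N+n}$ be independent with
$\alpha_j\sim\gamma_{s(N+n-j)}$, and let $E$, $E'$ and $\cE$ be as in
Lemma~\ref{lem:cut}. Since $\alpha_{N+j}\sim\gamma_{s(n-j)}$, formula \eqref{eq:KN}
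applies to both $E$ and $E'$, and
\[
Q_n=\frac{\bE[e^{-2\Tr V(E)}]}{\bE[e^{-2\Tr V(E')}]} .
\]
The matrices $\cE$ and $E'$ are independent, so Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:way2}
\big|\ln Q_n-\ln\bE[e^{-\Tr V(\cE)}]\big|\leq16\|V\|_* .
\end{equation}
For $j\leq N$, the parameter $s(N+n-j)=\beta+\beta(N-j)/n$ tends to $\beta$ from
above. By dominated convergence,
$\bE[e^{-\Tr V(\cE)}]\to(\beta/\pi)^NZ^{AL}_N(V,\beta)$. Substituting this limit and
\eqref{eq:way1} in \eqref{eq:way2} yields \eqref{eq:finiteN}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The analyticity is part of Lemma~\ref{lem:derivative}. The functions
$V\mapsto\frac1N\ln Z^{AL}_N(V,\beta)$ are $2$-Lipschitz in the uniform norm, $c$ is
continuous in $V$, and trigonometric polynomials are dense in $C(\T)$. So
Proposition~\ref{prop:insertion} determines the free energy for every $V\in C(\T)$:
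\begin{equation}\label{eq:free}
-\lim_{N\to\infty}\frac1N\ln Z^{AL}_N(V,\beta)=c(V,\beta)-\ln\pi .
\end{equation}
Fix $f\in C(\T)$ and set
\[
X_N=\frac1{2N}\Tr f(\cE),\qquad
x=\av{f\,\partial_\beta q}
=\int_\T f(\theta)\,\partial_\beta\big(\beta\mu^\beta_{HT}(\theta)\big)\di\theta .
\]
We have $\bE_{AL}[e^{-tNX_N}]=Z^{AL}_N(V+\frac t2f,\beta)/Z^{AL}_N(V,\beta)$. Hence,
by \eqref{eq:free} and \eqref{eq:Maxwell},
\[
\lim_{N\to\infty}\frac1N\ln\bE_{AL}\big[e^{-tN(X_N-x)}\big]
=c(V,\beta)-c\Big(V+\frac t2f,\beta\Big)+tx=o(t)\qquad\text{as } t\to0 .
\]
Markov's inequality, with a small $t$ of each sign, shows that
$\bP_{AL}(|X_N-x|>\delta)$ decays exponentially for every $\delta>0$. Since
$|X_N|\leq\|f\|_\infty$, it follows that $\bE_{AL}[X_N]\to x$, which is
\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:second}}\label{sec:second}

As in \cite{GM}, we pass from the mean-field equation to a Riccati equation and then
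to the recurrence governed by the matrices $M_k$. Here $v$ is defined directly from
the minimizer, so no solution of \eqref{eq:Heun} has to be constructed. The following
lemma is proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
Fix $\beta>0$. The limits $R_k$ in \eqref{eq:Mk} exist and are entire functions of
$(\eta,\lambda)$. For fixed $(\eta,\lambda)$ they are bounded in $k$, and
$R_k=M_kR_{k+1}$.
\end{lemma}

\paragraph{The analytic solution.}
Let $u=2\pi\mu^\beta_{HT}$. By uniqueness $u$ is even, so its Fourier coefficients
$m_\ell$ are real, with $m_0=1$ and $m_1=\lambda$. By \eqref{eq:MF}, $u$ is a multiple
of $e^{-2\eta\cos\theta-\beta Ku}$. Since $u\in L^2$, the function $Ku$ belongs to the
Sobolev space $H^1(\T)$, and therefore so does $u$. In particular
$\sum|m_\ell|<\infty$. For $|z|\leq1$ set
\[
g(z)=\sum_{\ell\geq1}m_\ell z^\ell,\qquad
v(z)=\exp\Big(\beta\sum_{\ell\geq1}\frac{m_\ell}{\ell}z^\ell\Big).
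\]
Then $v(0)=1$, $v$ has no zeros in $\overline\D$, and $\beta g=zv'/v$ in $\D$. On the
circle, $u=1+g+\overline g$ and $-i\partial_\theta Ku=g-\overline g$. Differentiating
the exponential formula for $u$ gives
\[
-i\partial_\theta u+(1+g+\overline g)\big[\eta(z-z^{-1})+\beta(g-\overline g)\big]=0,
\qquad z=e^{i\theta}.
\]
Now $(1+g+\overline g)(g-\overline g)=g+g^2-\overline g-\overline g^2$. Keeping only
the positive Fourier modes, we obtain
\[
zg'+\beta(g+g^2)+\eta\Big(z+zg-\frac gz+\lambda\Big)=0\qquad\text{in }\D .
\]
Multiplied by $\beta v$, this is \eqref{eq:Heun}.

Equation \eqref{eq:Heun} is linear and its only finite singular point is $0$, where
$v$ is analytic. So $v$ extends to an entire function, and $u=1+2\Re g$ becomes
\eqref{eq:density}. For $|z|<1$, both $v(z)$ and $v'(z)$ are smooth in $(\eta,\beta)$
by Lemma~\ref{lem:derivative}. This extends to all $z$, because solutions of a linear
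differential equation depend smoothly on initial data and parameters.

The Taylor coefficients $a_k$ of any solution analytic at $0$ satisfy
\begin{equation}\label{eq:recurrence}
\eta(k+1)a_{k+1}=\big(k(k+\beta)+\eta\beta\lambda\big)a_k+\eta(k-1+\beta)a_{k-1},
\qquad k\geq0,
\end{equation}
with $a_{-1}=0$. If $\eta\neq0$, this determines them from $a_0$. If $\eta=0$, it
forces $a_k=0$ for $k\geq1$. This proves (a).

\paragraph{The parameter $\lambda$.}
If $\eta=0$, then $\mu^\beta_{HT}=\mu_0$, so $\lambda=0$ and \eqref{eq:xi} holds. Let
$\eta\neq0$, let $a_k$ be the Taylor coefficients of $v$, and put
$b_k=k!\,(k+\beta)(-\eta)^{-k}a_k$ and $B_k=(b_{k-1},b_k)^{\mathsf T}$. Then
\eqref{eq:recurrence} reads
\begin{equation}\label{eq:B}
\lambda b_0+\frac{\eta}{\beta+1}b_1=0,\qquad B_k=M_kB_{k+1}\quad(k\geq1).
\end{equation}
The first column $r_k$ of $R_k$ is bounded and also satisfies $r_k=M_kr_{k+1}$. Since
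$|\det M_j|\leq\eta^2/j^2$,
\[
|\det(B_1,r_1)|\leq\frac{\eta^{2k}}{(k!)^2}\,|\det(B_{k+1},r_{k+1})| .
\]
The $a_k$ are bounded, so $|B_{k+1}|\leq C_1^k\,k!$ for some constant $C_1$, and the
right-hand side tends to zero. As $b_0=\beta\neq0$, the vector $r_1$ is a multiple of
$B_1$. The first relation in \eqref{eq:B} now gives \eqref{eq:xi}.

Finally, regard the left-hand side of \eqref{eq:xi} as a function of two free
variables $(\eta,\lambda)$. At $\eta=0$ it equals $\lambda$. By the implicit function
theorem, on some interval $(-\varepsilon,\varepsilon)$ it has exactly one continuous
branch of zeros passing through the origin. The first moment $\lambda(\cdot,\beta)$ is
continuous by Lemma~\ref{lem:derivative}, so it is this branch. This proves (b).\qed

\appendix

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Let $\|\cdot\|_1$ be the trace norm. For unitary $U$ and $\widetilde U$, a telescoping
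sum gives $\|U^\ell-\widetilde U^\ell\|_1\leq|\ell|\,\|U-\widetilde U\|_1$, and so
\[
|\Tr V(U)-\Tr V(\widetilde U)|\leq\|V\|_*\,\|U-\widetilde U\|_1 .
\]
To \emph{cut} $E$ or $\cE$ at $j$ means to replace the block $\Xi_j$ by
$\diag(-1,1)$. The matrix stays unitary and changes by at most $4$ in trace norm.

Put $E_0=E(\alpha_1,\dots,\alpha_{N-1},-1)$. Cutting $E$ at $N$ gives $E_0\oplus E'$,
and cutting $\cE$ at $N$ and $2N$ gives $E_0\oplus E_0$. When $N$ is odd, the two
unitary factors of the second summand appear in the opposite order in both cases,
which does not affect its spectrum. Therefore
\[
|\Tr V(E)-\Tr V(E_0)-\Tr V(E')|\leq4\|V\|_*,\qquad
|\Tr V(\cE)-2\Tr V(E_0)|\leq8\|V\|_* .
\]
Eliminating $\Tr V(E_0)$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

We use the maximal row sum norm. The matrix
$P=\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$ satisfies $P^2=P$ and
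$\|P\|=1$. Also $\|M_j-P\|=O(j^{-2})$, locally uniformly in
$(\eta,\lambda)\in\CC^2$. Writing $M_j=P+(M_j-P)$ and expanding, we get
\[
\|M_k\cdots M_s-P\|\leq\epsilon_k:=\prod_{j\geq k}\big(1+\|M_j-P\|\big)-1 ,
\]
and $\epsilon_k\to0$ locally uniformly. All partial products thus have norm at most
$1+\epsilon_1$. For $s,s'>m\geq k$, factoring out $M_k\cdots M_m$ gives
\[
\|M_k\cdots M_s-M_k\cdots M_{s'}\|\leq2(1+\epsilon_1)\epsilon_{m+1}.
\]
The partial products are polynomials in $(\eta,\lambda)$ and converge locally
uniformly, and all the assertions follow.\qed

\end{document}
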